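# A Short Proof of the Queue Length Regret Bound for Anytime Contextual Queueing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Son and Lee (2026) model an LLM service with user retrials as a contextual queueing bandit, and show that their algorithm ACQB has queue length regret $\widetilde{\mathcal O}(t^{-1/4})$. Because the learner and the oracle hold different queries, their proof passes through $t$ intermediate policy-switching queues. We compare the two queues directly. On every sample path of a natural coupling, the learner's excess queue length is at most the number of departures it has missed since its queue was last empty. One application of the Azuma–Hoeffding inequality and a standard estimation bound then give the theorem. For the same algorithm, we obtain a bound at every $t\ge2$, and for large $t$ we reduce the leading factor from $d^5\sigma_0^{-9}\epsilon^{-5}\log^5t$ to $d\,\sigma_0^{-1}\epsilon^{-2}\log^{3/2}t$.

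## 1 Introduction

A service that runs several large language models (LLMs) must decide which waiting query to answer and which models should answer it. A user who rejects the answers submits the query again, so poor decisions lengthen the queue. Bae, Son and Lee (2026) formalize this as a contextual queueing bandit with multinomial logit (MNL) feedback. Their main theorem compares their algorithm, ACQB, with an oracle that knows the users' preferences. It states that, for large $t$, the expected excess queue length satisfies

$$
R_t=\mathcal O\left(\frac{d^5t^{-1/4}\log^5t}{\sigma_0^9\epsilon^5}+\frac{d^{11/2}t^{-1}\log^5t}{\sigma_0^{12}\epsilon^5}\right).\tag{1}
$$

Here $d$ is the feature dimension, $\sigma_0$ measures feature diversity, and $\epsilon$ is the traffic slackness.

When all jobs are identical, such bounds rest on a simple fact: the excess queue length is at most the service lost during the current busy period (Krishnasamy et al., 2016). With contexts, however, the oracle may hold an easier query than any that the learner holds. It can then gain on the learner in a round in which the learner acts optimally. This obstacle, called *queue state misalignment*, is the reason that existing proofs use policy-switching queues.

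In this paper, we show that the simple fact survives misalignment. We make three contributions.

- We prove a pathwise comparison of the two queues for an arbitrary policy (Lemma 7). Its proof counts the queries whose departure rate is below a threshold.
- We deduce a general reduction from queue length regret to the departure rate gaps within the learner's own queue (Proposition 8).
- We prove a stronger form of (1) for ACQB (Theorem 4). The only results we quote are the Azuma–Hoeffding and matrix Chernoff inequalities, together with Hoeffding's lemma.

For completeness, we also prove the companion bound on cumulative regret (Theorem 5). That argument is standard, and Theorem 4 does not use it.

## 2 Problem formulation

We use the model of Bae, Son and Lee (2026). There are $N$ LLMs, and $\mathcal C$ is the family of $K$-element subsets of $[N]$, called assortments. A query with context $x$ has a feature vector $x_{-j}\in\mathbb R^d$ for each LLM $j$. Let $\mathcal X_l$ be the multiset of queries waiting at the start of round $l$. We write $Q(l)=|\mathcal X_l|$ and start from $Q(1)=0$.

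In a nonempty round, the learner picks $x_l\in\mathcal X_l$, with features $x_{lj}$, and $S_l\in\mathcal C$. For $j\in S$, define

$$
p_0(x,S,\theta)=\frac1{1+\sum_{k\in S}e^{x_{-k}^\top\theta}},\qquad p_j(x,S,\theta)=e^{x_{-j}^\top\theta}p_0(x,S,\theta),\qquad R(x,S,\theta)=1-p_0(x,S,\theta).
$$

The user chooses $j\in S_l\cup\{0\}$ with probability $p_j(x_l,S_l,\theta^*)$, where $\theta^*$ is unknown. Let $y_{lj}$ be the indicator of this choice. Choice $0$ is a retrial and leaves the query in the queue, while any other choice removes it. Let $D(l)$ indicate a departure. An empty round produces no departure and no data.

After service, a new query $x^{(l)}$ joins if $A(l)=1$. The $A(l)$ are independent Bernoulli variables with mean $\lambda>0$. Thus $Q(l+1)=Q(l)+A(l)-D(l)$.

The oracle maximizes $R(x,S,\theta^*)$ over its own queue, whose length is $Q^*(l)$. The *queue length regret* and the *cumulative regret* are

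$$
R_t=\mathbb E[Q(t)-Q^*(t)],\qquad \mathrm{Regret}_t=\mathbb E\sum_{l\le t:\ Q(l)>0}\Big(\max_{S\in\mathcal C}R(x_l,S,\theta^*)-R(x_l,S_l,\theta^*)\Big).
$$

**Assumption 1.** $\|\theta^*\|\le1$, and $\|x_{-j}\|\le1$ for all $x$ and $j$.

**Assumption 2.** The arriving contexts are i.i.d., independent of the arrival indicators, and satisfy $\mathbb E\big[\frac1N\sum_{j}x_{-j}x_{-j}^\top\big]\succeq\sigma_0^2I$ for some $\sigma_0>0$.

**Assumption 3.** For some $\epsilon>0$, every context satisfies $\max_{S\in\mathcal C}R(x,S,\theta^*)\ge\lambda+\epsilon$.

These are three of the four original assumptions, and they imply $\sigma_0,\epsilon\le1$. The remaining one is

$$
p_0(x,S,\theta)\,p_j(x,S,\theta)\ge1/\kappa\quad\text{for all }x,\ S,\ j\in S\text{ and all }\theta\in\mathbb R^d.\tag{2}
$$

Read literally, (2) fails whenever some feature is nonzero: take $\theta=-sx_{-j}$ and let $s\to\infty$. We therefore do not assume it, and we allow any fixed $\kappa>0$ in the algorithm.

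## 3 Algorithm and regret bounds

Fix $c_1,\lambda_0,\kappa>0$. ACQB uses $M=\lceil1-\log K/\log(1-1/(4\sqrt{e\pi}))\rceil$ and

$$
\eta(l)=\min\{1,c_1(l+1)^{-1/2}\},\qquad \alpha_l=\frac\kappa2\sqrt{d\log\Big(1+\frac{lK}{d\lambda_0}\Big)+4\log l}+\kappa\sqrt{\lambda_0}.
$$

With $i$ ranging over the nonempty rounds up to $l$, put

$$
V_l=\lambda_0I+\sum_i\sum_{j\in S_i}x_{ij}x_{ij}^\top,\qquad
\mathcal L_l(\theta)=\frac{\lambda_0}2\|\theta\|^2-\sum_i\sum_{j\in S_i\cup\{0\}}y_{ij}\log p_j(x_i,S_i,\theta).
$$

Let $\widehat\theta_l$ minimize $\mathcal L_l$ over $\mathbb R^d$.

**Algorithm 1 (ACQB; Bae, Son and Lee, 2026).** In each nonempty round $l$, toss an independent coin $E(l-1)\sim\mathrm{Bern}(\eta(l-1))$.

1. *Exploration.* If $A(l-1)=E(l-1)=1$, serve the new query $x^{(l-1)}$ with the next assortment in a fixed cyclic order on $\mathcal C$.
2. *Thompson sampling.* Otherwise, draw $\widetilde\theta^{(1)},\dots,\widetilde\theta^{(M)}$ independently from $\mathcal N(\widehat\theta_{l-1},\alpha_{l-1}^2V_{l-1}^{-1})$. Form $\widetilde R(x,S)$ by replacing each $x_{-j}^\top\theta$ in $R(x,S,\theta)$ with $\max_ix_{-j}^\top\widetilde\theta^{(i)}$. Serve a pair that maximizes $\widetilde R$ over $\mathcal X_l\times\mathcal C$.

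Throughout, $C$ and the constants in $\mathcal O(\cdot)$ in our bounds depend only on $K,\kappa,\lambda,\lambda_0,c_1$. The value of $C$ may change between statements.

**Theorem 4.** *Under Assumptions 1–3, there is a constant $C$ with the following property. Let*

$$
\delta_t=\frac{Cd\sqrt{\log t}}{\sigma_0t^{1/4}}+\frac{C|\mathcal C|^2}{t}.
$$

*If $t\ge2$ and $\delta_t\le\epsilon/2$, then ACQB satisfies*

$$
R_t\le\frac{24\,\delta_t\log t}{\epsilon^2}+\frac5t.\tag{3}
$$

*Moreover, for every $t\ge2$,*

$$
R_t=\mathcal O\left(\frac{d^5t^{-1/4}\log^{5/2}t}{\sigma_0^5\epsilon^5}+\frac{|\mathcal C|^4\,t^{-1}\log t}{\epsilon^2}\right).\tag{4}
$$

**Theorem 5.** *Under Assumptions 1–3, for every $t\ge2$,*

$$
\mathrm{Regret}_t=\mathcal O\big(d^{3/2}\sqrt t\log t+|\mathcal C|^2+d^2\sigma_0^{-4}\log^2t\big).
$$

*If (2) is granted, as in the original statement, the last two terms can be dropped.*

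**Remark 6.** The bound (1) tracks only $d,t,\sigma_0,\epsilon$, and we read the other parameters, including $N$, as fixed. Then (4) implies (1) term by term. In our bounds, $N$ enters only through $|\mathcal C|$, and never in the leading term. It accounts for the first pass through the cyclic order. The original proof treats the explored assortments as independent uniform draws, and for such draws our proof gives the same bounds with $|\mathcal C|$ replaced by $1$.

**Comparison with previous works.** The original proof of (1) follows Bae, Kang and Lee (2026). It telescopes over $t$ policy-switching queues and compares neighbouring queues through a five-state case analysis. It splits each term by the Cauchy–Schwarz inequality. One factor is bounded by an emptying-time estimate and a separate exponential tail bound on the queue length, using an implicitly defined burn-in time. The other is bounded through the optimism of Thompson sampling. Chebyshev's sum inequality recombines the two.

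Bae and Lee (2026a,b) reach the faster rate $\widetilde{\mathcal O}(t^{-1/2})$ with other algorithms under logistic feedback. They replace Chebyshev's inequality by a split of the time axis. They keep the policy-switching queues, the emptying-time estimate and a tail bound on the backlog.

Here the whole queueing argument is Lemma 7 and Proposition 8, both proved in Appendix D. It has no intermediate queues and no tail bound on the backlog. The proof of Theorem 4 also makes no use of optimism.

## 4 Conclusion

Queue state misalignment does not prevent a direct comparison with the oracle. The excess queue length is bounded by the departures missed in the current busy period, and this gives a short proof of the guarantee for ACQB. The reduction applies to any policy, so a sharper estimate of the departure rate gaps would carry over to queue length regret. We do not claim that the exponent $1/4$ is tight for ACQB.

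## Appendix A. Related work

**Queueing bandits.** Bounding queue length regret through the current busy period is due to Krishnasamy et al. (2016), for identical jobs. Krishnakumar and Sinha (2025) use a pathwise version for adversarial channels. Choi, Bae and Lee (2026) also reduce to the last busy period, in a nonpreemptive contextual model where the two compared systems share their busy periods. Ours need not share them. We take the coupling by common uniform variables from Bae, Kang and Lee (2026), whose comparison of neighbouring policy-switching queues is the closest precursor of Lemma 7. Bae and Lee (2026b) also use a final window of order $\epsilon^{-2}\log t$ and control busy periods by the Azuma–Hoeffding inequality.

**Sample path comparisons.** The oracle is a $c\mu$ rule with equal holding costs (Buyukkoc et al., 1985). Comparing policies by forward induction on partial sums of class counts is a classical technique; see Liu et al. (1995). Lemma 7 is a quantitative argument of this kind, in which each missed departure loosens the ordering by at most one.

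**Logistic bandits.** Our statistical arguments adapt known ones. Lemma 9 uses the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011) and curvature near $\theta^*$ (compare Li et al., 2017). The sampling rule comes from Oh and Iyengar (2019). The proof of Theorem 5 follows the optimism argument of Abeille and Lazaric (2017).

## Appendix B. Regret analysis

We first describe the proof of Theorem 4 informally.

**Missed departures.** Call a round a *miss* if the learner's service fails although the best pair in its own queue would have succeeded. For each threshold $u$, count the queries with best departure rate at most $u$ in both queues, and take the learner's largest excess over all $u$. This quantity dominates $Q-Q^*$ and vanishes when the learner's queue is empty. It increases only at a miss. If the oracle gains because it holds an easier query, that advantage was already counted at a lower threshold.

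**Completing the proof.** Exploration makes $\lambda_{\min}(V_l)$ at least of order $\sqrt l$, so round $l$ is a miss with probability $\widetilde{\mathcal O}(l^{-1/4})$. Once these probabilities average at most $\epsilon/2$, the queue drifts downward. The busy period containing $t$ has then lasted $\mathcal O(\epsilon^{-2}\log t)$ rounds with high probability. Counting the expected misses in that window gives (3).

## Appendix C. Formal regret analysis

Sections C.1 and C.2 concern an arbitrary policy, and Section C.3 concerns ACQB. Sections C.4 and C.5 deduce the two theorems. The intermediate statements are proved in Appendices D and E.

### C.1 Coupling process and missed departures

Call $\max_SR(x,S,\theta^*)$ the *rate* of query $x$. Let $a_l$ and $a_l^*$ be the largest rates in the learner's and the oracle's queues in round $l$, and let $r_l=R(x_l,S_l,\theta^*)\le a_l$. Each of these is $0$ when the corresponding queue is empty.

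Give both queues the same arrivals. In each round, draw a fresh $U_l$ uniformly from $(0,1]$. The learner has a departure if $U_l\le r_l$, and the oracle has one if $U_l\le a_l^*$. At a departure of the learner, response $j$ is accepted with probability $p_j(x_l,S_l,\theta^*)/r_l$. Both queues keep their laws, so $R_t$ is unchanged.

Let $\mathcal F_l$ be the learner's history at the start of round $l$, before the coin $E(l-1)$ and the Gaussian samples are drawn. The *miss indicator* and the *departure rate gap* are

$$
m_l=\mathbf 1\{r_l<U_l\le a_l\},\qquad g_l=\mathbb E[m_l\mid\mathcal F_l]=a_l-\mathbb E[r_l\mid\mathcal F_l]\in[0,1].
$$

**Lemma 7.** *For every policy and every sample path, if $s<t$ and $Q(s)=0$, then*

$$
Q(t)-Q^*(t)\le\sum_{l=s+1}^{t-1}m_l.
$$

### C.2 From departure rate gaps to queue length regret

**Proposition 8.** *Suppose that Assumption 3 holds. Fix a policy, $t\ge2$ and $0\le\delta\le\epsilon/2$. Let $\mathcal E$ be the event that $\sum_{l=t-n}^{t-1}g_l\le n\delta$ for all $1\le n<t$. Then*

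$$
R_t\le\frac{24\,\delta\log t}{\epsilon^2}+2t\,\mathbb P(\mathcal E^c)+\frac1t.
$$

### C.3 Departure rate gaps of ACQB

Write $\|v\|_V=\sqrt{v^\top Vv}$. Put $\kappa_0=e^2(1+Ke^2)^2$, $\gamma=\lambda\min\{1,c_1\}$ and $l_0=\lceil(4|\mathcal C|/\gamma)^2\rceil$.

**Lemma 9.** *Let $l\ge1$ and $\zeta\in(0,1]$. With probability at least $1-\zeta$, every $\theta$ on the segment from $\theta^*$ to $\widehat\theta_l$ with $\|\theta-\theta^*\|\le1$ satisfies*

$$
\|\theta-\theta^*\|_{V_l}\le\beta_l(\zeta):=2\kappa_0\left(\sqrt{d\log\Big(1+\frac{lK}{d\lambda_0}\Big)+2\log\frac1\zeta}+\sqrt{\lambda_0}\right).
$$

**Lemma 10.** *For $l\ge l_0$, we have $\lambda_{\min}(V_l)\ge\gamma\sigma_0^2\sqrt l/16$ with probability at least $1-2d\exp(-\gamma\sigma_0^2\sqrt l/64)$.*

**Proposition 11.** *Let $t\ge2$ and $G=Cd\sqrt{\log t}/\sigma_0$, with $C$ large enough. With probability at least $1-2t^{-2}$,*

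$$
g_l\le G\,l^{-1/4}+\mathbf 1\{l\le l_0\}\qquad\text{for all }l<t.
$$

### C.4 Queue length regret analysis

*Proof of Theorem 4.* The bound in Proposition 11 is nonincreasing in $l$. Its average over rounds $t-n,\dots,t-1$ is therefore at most its average over rounds $1,\dots,t-1$. The latter is at most

$$
\tfrac43G(t-1)^{-1/4}+\frac{l_0}{t-1}\le\delta_t,
$$

for a suitable constant in $\delta_t$. If $\delta_t\le\epsilon/2$, Proposition 8 applies with $\delta=\delta_t$ and $\mathbb P(\mathcal E^c)\le2t^{-2}$. This gives (3), and hence (4) for such $t$.

Otherwise, let $\delta'$ and $\delta''$ be the first and second terms of $\delta_t$. One of them exceeds $\epsilon/4$. Since $Q(t)\le t$,

$$
R_t\le t\le t\,(4\delta'/\epsilon)^5+t\,(4\delta''/\epsilon)^2,
$$

which again gives (4). ∎

### C.5 Cumulative regret analysis

*Proof of Theorem 5.* It suffices to bound $\sum_{l=2}^t\mathbb Eg_l$. Put $b=4\max\{1,\kappa_0/\kappa\}$, and let $\mathcal H_l$ be the event $\|\widehat\theta_l-\theta^*\|_{V_l}\le b\alpha_l$.

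*Failures of $\mathcal H_l$.* Apply Lemma 9 with $\zeta=l^{-2}$, noting that $\beta_l(l^{-2})\le b\alpha_l$. If its conclusion holds and $\lambda_{\min}(V_l)>\beta_l(l^{-2})^2$, then no point of the segment is at distance $1$ from $\theta^*$. The conclusion then covers $\widehat\theta_l$, so $\mathcal H_l$ holds. By Lemma 10, $\mathbb P(\mathcal H_l^c)\le2l^{-2}$ whenever

$$
C\big(|\mathcal C|^2+d^2\sigma_0^{-4}\log^2t\big)\le l<t.
$$

Thus $\sum_{l<t}\mathbb P(\mathcal H_l^c)$ is bounded by the last two terms of the theorem. Under (2), the proof of Lemma 9 works on the whole segment with $\kappa$ in place of $\kappa_0$, and this sum is $\mathcal O(1)$.

*One sampling round.* Condition on $\mathcal F_l$ and on round $l$ being a Thompson sampling round, and suppose that $\mathcal H_{l-1}$ holds. Put

$$
Y=\max_{\mathcal X_l\times\mathcal C}\widetilde R,\qquad \rho=\max_i\|\widetilde\theta^{(i)}-\theta^*\|_{V_{l-1}},\qquad W_l=\max_{j\in S_l}\|x_{lj}\|_{V_{l-1}^{-1}}.
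$$

Let $Y'$ and $\rho'$ come from an independent redraw of the samples. The Lipschitz bound (7) of Appendix E.3, applied to both draws at $(x_l,S_l)$, gives $Y\le r_l+\rho W_l$ and $Y'\ge r_l-\rho'W_l$.

Take a pair $(x,S)$ attaining $a_l$. Then $R(x,S,\theta)$ is an increasing function of the convex function $h(\theta)=\sum_{j\in S}e^{x_{-j}^\top\theta}$. Hence $Y\ge a_l$ whenever $\nabla h(\theta^*)^\top(\widetilde\theta^{(1)}-\theta^*)\ge0$. On $\mathcal H_{l-1}$, this has probability at least $q=\mathbb P(\mathcal N(0,1)\ge b)$. By independence,

$$
q\,\mathbb E(a_l-Y')^+\le\mathbb E(Y-Y')^+\le\mathbb E[(\rho+\rho')W_l].
$$

It follows that $\mathbb E[a_l-r_l]\le(1+2/q)(\mathbb E\rho^2\,\mathbb EW_l^2)^{1/2}$. Also, $\mathbb E\rho^2\le2(b^2+Md)\alpha_{l-1}^2=\mathcal O(d^2\log t)$.

*Summation.* Define $W_l$ by the same formula in exploration rounds, and as $0$ in empty rounds. Removing the conditioning gives

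$$
\mathbb Eg_l\le\eta(l-1)+\mathbb P(\mathcal H_{l-1}^c)+Cd\sqrt{\log t}\,(\mathbb EW_l^2)^{1/2}.
$$

Since $W_l^2\le1/\lambda_0$ and $\det V_l\ge(1+W_l^2)\det V_{l-1}$, we have

$$
\sum_{l\le t}W_l^2\le(1+1/\lambda_0)\log\det(V_t/\lambda_0)=\mathcal O(d\log t).
$$

The Cauchy–Schwarz inequality and $\sum_{l\le t}\eta(l-1)\le2c_1\sqrt t$ complete the proof. ∎

## Appendix D. Deferred proofs for Sections C.1 and C.2

### D.1 Proof of Lemma 7

Let $n_l(u)$ and $n_l^*(u)$ count the queries of rate at most $u$ in the learner's and the oracle's queues at the start of round $l$. Define

$$
\Phi_l=\max_{0\le u\le1}\big(n_l(u)-n_l^*(u)\big).
$$

Taking $u=1$ gives $Q(l)-Q^*(l)\le\Phi_l$. Also, $\Phi_s=0$ and $m_s=0$. It therefore suffices to show that $\Phi_{l+1}\le\Phi_l+m_l$.

Fix $u$. The common arrival cancels in $n(u)-n^*(u)$. So this difference rises by at most one in round $l$, and it can rise only if the oracle completes a query of rate at most $u$. The only case to check is thus

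$$
m_l=0\quad\text{and}\quad U_l\le a_l^*\le u.
$$

Here the threshold $u$ counts the oracle's whole queue, so

$$
n_{l+1}(u)-n_{l+1}^*(u)\le\big(Q(l)-D(l)\big)-\big(Q^*(l)-1\big).\tag{5}
$$

If $D(l)=1$, the right side of (5) equals $Q(l)-Q^*(l)\le\Phi_l$.

If $D(l)=0$, then $m_l=0$ forces $a_l<U_l\le a_l^*$. The threshold $a_l$ then counts the learner's whole queue but omits the oracle's best query. Hence the right side of (5) is at most $n_l(a_l)-n_l^*(a_l)\le\Phi_l$. ∎

### D.2 Proof of Proposition 8

Put $w=24\epsilon^{-2}\log t$. Let $B_n$ be the event that the learner's queue is nonempty in all of the rounds $t-n,\dots,t-1$ and that $\sum_{l=t-n}^{t-1}(A(l)-D(l))\ge0$.

Suppose that $Q(t)>0$, and let $s<t$ be the last empty round. Then $Q(s+1)=1\le Q(t)$, so $B_n$ occurs for $n=t-1-s$. We use Lemma 7 if $n\le w$, and $Q(t)\le t$ otherwise. This gives

$$
Q(t)-Q^*(t)\le\sum_{\max\{1,\,t-w\}\le l<t}m_l\;+\;t\,\mathbf 1\Big\{\bigcup_{w<n<t}B_n\Big\},\tag{6}
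$$

which also holds when $Q(t)=0$. Since $\mathbb Em_l=\mathbb Eg_l$, the sum in (6) has expectation at most $w\delta+t\,\mathbb P(\mathcal E^c)$.

In a nonempty round, Assumption 3 gives

$$
\mathbb E[A(l)-D(l)\mid\mathcal F_l]=\lambda-a_l+g_l\le g_l-\epsilon.
$$

Consider the martingale differences $\xi_l=A(l)-D(l)-\mathbb E[A(l)-D(l)\mid\mathcal F_l]$. On $B_n\cap\mathcal E$, they satisfy $\sum_{l=t-n}^{t-1}\xi_l\ge n(\epsilon-\delta)\ge n\epsilon/2$. Given $\mathcal F_l$, each $\xi_l$ lies in an interval of length $2$. By Lemma 12,

$$
\mathbb P(B_n\cap\mathcal E)\le e^{-n\epsilon^2/8}\le t^{-3}\qquad\text{for }w<n<t.
$$

The last term in (6) therefore has expectation at most $t\,\mathbb P(\mathcal E^c)+1/t$. ∎

## Appendix E. Deferred proofs for Section C.3

### E.1 Proof of Lemma 9

*Gradient.* We have $\nabla\mathcal L_l(\theta^*)=\lambda_0\theta^*-Z$, where

$$
Z=\sum_i\sum_{j\in S_i}\big(y_{ij}-p_j(x_i,S_i,\theta^*)\big)x_{ij}.
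$$

Fix $v\in\mathbb R^d$. Given the past and $(x_i,S_i)$, the contribution of round $i$ to $v^\top Z$ has mean zero and lies in an interval of length $2\max_{j\in S_i}|v^\top x_{ij}|$. Iterating the first part of Lemma 12 gives

$$
\mathbb E\exp\big(v^\top Z-\tfrac12v^\top(V_l-\lambda_0I)v\big)\le1.
$$

Averaging over $v\sim\mathcal N(0,I/\lambda_0)$ turns this into

$$
\mathbb E\Big[\det(V_l/\lambda_0)^{-1/2}\exp\big(\tfrac12\|Z\|_{V_l^{-1}}^2\big)\Big]\le1.
$$

The AM–GM inequality gives $\det(V_l/\lambda_0)\le(1+lK/(d\lambda_0))^d$. Also, $\|\lambda_0\theta^*\|_{V_l^{-1}}\le\sqrt{\lambda_0}$. By Markov's inequality, with probability at least $1-\zeta$,

$$
\|\nabla\mathcal L_l(\theta^*)\|_{V_l^{-1}}\le\beta_l(\zeta)/(2\kappa_0).
$$

*Curvature.* Round $i$ contributes to $v^\top\nabla^2\mathcal L_l(\theta)v$ the variance of a variable that equals $v^\top x_{ij}$ with probability $p_j$ and $0$ with probability $p_0$. Writing the variance as a sum over pairs of outcomes shows that it is at least $\sum_{j\in S_i}p_0p_j(v^\top x_{ij})^2$. For $\|\theta\|\le2$ we have $p_0p_j\ge1/\kappa_0$, so $\nabla^2\mathcal L_l\succeq V_l/\kappa_0$ on that ball.

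Now let $\theta$ be as in the lemma. Both $\theta$ and $\theta^*$ lie in that ball, and convexity gives $\mathcal L_l(\theta)\le\mathcal L_l(\theta^*)$. By Taylor's theorem,

$$
0\ge\mathcal L_l(\theta)-\mathcal L_l(\theta^*)\ge\frac{\|\theta-\theta^*\|_{V_l}^2-\beta_l(\zeta)\|\theta-\theta^*\|_{V_l}}{2\kappa_0}.
$$

The claim follows. ∎

### E.2 Proof of Lemma 10

Rounds $2,\dots,l$ are exploration rounds independently, each with probability at least $\gamma/\sqrt l$. Their expected number is thus at least $\gamma\sqrt l/2$. By Lemma 13 in dimension one, their number is at least $\gamma\sqrt l/4\ge|\mathcal C|$, except with probability $e^{-\gamma\sqrt l/16}$.

Condition on arrival indicators and coins for which this holds. The explored assortments are now fixed, and the explored contexts are still i.i.d. The completed passes through $\mathcal C$ contain at least half of the exploration rounds, and each pass uses every LLM equally often.

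Over the rounds $i$ in these passes, the matrices $K^{-1}\sum_{j\in S_i}x_{ij}x_{ij}^\top$ are independent and have norm at most $1$. By Assumption 2, their sum has mean at least $(\gamma\sigma_0^2\sqrt l/8)I$. Since $V_l$ dominates this sum, Lemma 13 gives the stated eigenvalue bound except with probability $d\,e^{-\gamma\sigma_0^2\sqrt l/64}$. Adding the two failure probabilities proves the lemma. ∎

If the explored assortments are independent uniform draws, each of these matrices already has mean at least $\sigma_0^2I$. One may then take $l_0=2$, which gives the last claim of Remark 6.

### E.3 Proof of Proposition 11

Since $g_l\le1$, we may assume $l_0<l<t$. As a function of the utilities $x_{-j}^\top\theta$, the departure rate has partial derivatives $p_0p_j\ge0$, whose sum is $p_0(1-p_0)\le1/4$. Hence, for every pair $(x,S)$,

$$
|\widetilde R(x,S)-R(x,S,\theta^*)|\le\tfrac14\max_{i\le M,\ j\in S}\big|x_{-j}^\top(\widetilde\theta^{(i)}-\theta^*)\big|.\tag{7}
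$$

A maximizer of $\widetilde R$ therefore has $a_l-r_l\le\min\{1,\max_i\|\widetilde\theta^{(i)}-\theta^*\|\}$. The samples satisfy

$$
\mathbb E\big[\max_i\|\widetilde\theta^{(i)}-\widehat\theta_{l-1}\|^2\,\big|\,\mathcal F_l\big]\le M\alpha_{l-1}^2\operatorname{tr}V_{l-1}^{-1}.
$$

Charging an exploration round a gap of $1$, we obtain

$$
g_l\le c_1l^{-1/2}+\min\{1,\|\widehat\theta_{l-1}-\theta^*\|\}+\alpha_{l-1}\sqrt{Md/\lambda_{\min}(V_{l-1})}.
$$

Apply Lemma 9 to the point of the segment at distance $\min\{1,\|\widehat\theta_{l-1}-\theta^*\|\}$ from $\theta^*$. Except with probability $t^{-3}$, this distance is at most $\beta_{l-1}(t^{-3})/\sqrt{\lambda_{\min}(V_{l-1})}$. Both $\alpha_{l-1}$ and $\beta_{l-1}(t^{-3})$ are $\mathcal O(\sqrt{d\log t})$, so

$$
g_l\le c_1l^{-1/2}+\mathcal O\Big(d\sqrt{\log t}\,\big/\sqrt{\lambda_{\min}(V_{l-1})}\Big).
$$

If $\gamma\sigma_0^2\sqrt{l-1}\ge64\log(2dt^3)$, Lemma 10 now gives $g_l\le Gl^{-1/4}$, with total failure probability at most $2t^{-3}$. Otherwise $l^{1/4}=\mathcal O(\sqrt{\log(2dt^3)}/\sigma_0)$, which is at most $G$ for $C$ large enough, and the same bound follows from $g_l\le1$. A union bound over $l<t$ completes the proof. ∎

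## Appendix F. Auxiliary lemmas

**Lemma 12 (Hoeffding, 1963; Azuma, 1967).** *Let $\xi_1,\dots,\xi_n$ be martingale differences. Suppose that each $\xi_i$ lies in an interval of length $b_i$ whose endpoints are determined by the past. Then $\mathbb E[e^{\xi_i}\mid\text{past}]\le e^{b_i^2/8}$. If all $b_i\le2$, then $\mathbb P(\sum_i\xi_i\ge z)\le e^{-z^2/(2n)}$ for every $z\ge0$.*

**Lemma 13 (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1).** *Let $X$ be a finite sum of independent positive semidefinite $d\times d$ random matrices, each of operator norm at most $1$. If $\mathbb EX\succeq\nu I$ with $\nu>0$, then $\mathbb P(\lambda_{\min}(X)\le\nu/2)\le d\,e^{-\nu/8}$.*
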